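# The Cost of Inversion for Monotone Densities in d Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on the $d$-dimensional unit cube, nonincreasing in each coordinate and bounded by a known $B\ge2$. Suppose that $f$ and its distribution function $F$ can be evaluated exactly at any point. Inversion/rejection with bisection generates a vector with density $f$ from at most $2^d(\log_2\log_2B+4)$ evaluations on the average. We prove that this is nearly optimal for large $B$. For each $\theta\in(1,2)$ there are constants $A$ and $\kappa>0$ such that, whenever $B\ge A^d$, every generator needs $\kappa\theta^d\log\log B$ evaluations on the average for some such density. This holds even if an error of $1/4$ in total variation is allowed. When $\log\log B\ge1000d$, we obtain bounds that agree within a factor $O(d^{3/2})$. Corresponding bounds, with $\log(1/\varepsilon)$ in place of $\log\log B$, hold for generating from an arbitrary density on the cube to a sufficiently small accuracy $\varepsilon$.

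*AMS Subject Classifications:* 65C10, 65Y20, 68Q17.

*Key words and phrases:* Random vector generation, inversion method, rejection method, monotone densities, inclusion–exclusion, lower bounds.

## 1. Introduction

We ask how many evaluations of a density $f$ and its distribution function $F$ are needed to generate one random vector. A density on $[0,1)^d$ is *monotone* if it is nonincreasing in each coordinate. Let $\mathcal M(d,B)$ be the class of monotone densities bounded by $B$.

For $d=1$, Devroye (1984) introduced the inversion/rejection method, in which $F$ selects an interval and $f$ is used for rejection inside it. He obtained average time $O(\log B/\log\log B)$ on $\mathcal M(1,B)$. The method extends to $d$ dimensions, but the probability of a box is then an alternating sum of $2^d$ values of $F$.

It is not evident that this price must be paid. A generator need not compute the probability of any box. It may randomize, evaluate $f$, and exploit exact values of $F$ at nearby points. For histograms, the factor $2^d$ can in fact be replaced by $d^2$ (Theorem 2).

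We admit all generators that are

- (i) *general:* they know the class of densities, and learn about its member only by evaluating $f$ or $F$;
- (ii) *adaptive:* each query, the decision to stop, and the output are arbitrary measurable functions of earlier answers and of independent uniform variates;
- (iii) *charged for evaluations only:* query points and answers are exact real numbers, and other computation is free.

If $N$ is the number of evaluations, the *cost* of a generator is the supremum of $E(N)$ over the class. We consider the infimum of the cost in three problems.

- $C(d,B)$: the class is $\mathcal M(d,B)$, and the output has density $f$.
- $C^*(d,B)$: the class is the same, and an error of $1/4$ in total variation is allowed.
- $C^\circ(d,\varepsilon)$: the class consists of all densities on the cube. The output must admit a coupling with a vector of density $f$ in which the two are within $\varepsilon$ in maximum norm with probability at least $3/4$.

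The last problem is that of numerical inversion. Our main result (Theorem 5) says that for each $\theta\in(1,2)$, all $d\ge1$ and all $B\ge A^d$,

$$
\kappa\,\theta^d\log\log B\le C^*(d,B)\le C(d,B)\le2^d(\log_2\log_2B+4). \tag{1}
$$

Similarly, for all $d\ge1$ and $\varepsilon\le\varepsilon_0$,

$$
\kappa\,\theta^d\log(1/\varepsilon)\le C^\circ(d,\varepsilon)\le(2^d-1)\lceil\log_2(1/\varepsilon)\rceil. \tag{2}
$$

The positive constants $A,\kappa,\varepsilon_0$ depend only on $\theta$. Thus the base 2 of inclusion–exclusion is optimal, and an exponential price must be paid for each bit of the search. The upper bounds combine standard tools. The contribution lies in the lower bounds.

Generation of one coordinate at a time goes back to Rosenblatt (1952); see Devroye (1986) and Hörmann, Leydold and Derflinger (2004). Devroye (1997) treated multivariate monotone densities without $F$, using among other tools the bound $\min(B,1/(x_1\cdots x_d))$, whose integral is $\sum_{i\le d}(\log B)^i/i!$. Chewi et al. (2022a, b) proved lower bounds for univariate log-concave sampling and for rejection from monotone discrete distributions. Hinrichs, Novak and Woźniakowski (2011) proved exponential lower bounds for deterministic integration of monotone functions. These lower bounds concern local queries, whereas one value of $F$ integrates over a whole orthant. We know of no earlier lower bound for generation from a multivariate distribution function.

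Two ideas are borrowed. Lemma 3 uses the polynomial method of combinatorics, in which a vanishing polynomial is found by counting dimensions. It is related to the exponential lower bounds for writing $x_1\cdots x_d$ as a sum of powers (Nisan and Wigderson, 1997; Ranestad and Schreyer, 2011). The treatment of adaptive Gaussian measurements in section 3.5 is standard; see Traub, Wasilkowski and Woźniakowski (1988) and Arias-Castro, Candès and Davenport (2013).

## 2. The Inversion/Rejection Method in d Dimensions

Partition $[0,1)$ into consecutive intervals $I_1,\dots,I_q$, closed on the left. A *cell* is an index $c\in\{1,\dots,q\}^d$, or the corresponding box $I_c=\prod_iI_{c_i}$. Its lower corner is $x_c$. If $X$ has density $f$ and $c_1,\dots,c_{i-1}$ are given, put

$$
F_i(y)=P(X_1\in I_{c_1},\dots,X_{i-1}\in I_{c_{i-1}},\ X_i\le y).
$$

This is an alternating sum of $2^{i-1}$ values of $F$.

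*Step 1:* [Inversion.] For $i=1,\dots,d$, generate a uniform $[0,1]$ variate $U$. By bisection on the indices, find the interval $I_{c_i}=[y,y')$ with $F_i(y)\le UF_i(1)<F_i(y')$.

*Step 2:* [Rejection.] Generate independently $X$ uniform on $I_c$ and $U$ uniform on $[0,1]$. If $Uf(x_c)\le f(X)$, return $X$. If not, repeat step 2.

**Theorem 1:** *The upper bounds in (1) and (2) hold for all $d\ge1$, $B\ge2$ and $0<\varepsilon<1$.*

*Proof:* Step 1 selects each cell with its probability under $f$. We have $F_1(1)=1$, and for $i>1$ the value $F_i(1)$ is known from the preceding search. Hence step 1 uses at most $(2^d-1)\lceil\log_2q\rceil$ evaluations. For (2), take $2^{\lceil\log_2(1/\varepsilon)\rceil}$ equal intervals and return $x_c$.

For (1), let $J=\lceil\log_2B\rceil$ and use the endpoints $0,2^{-J},2^{1-J},\dots,1$. Step 2 is exact by monotonicity. If $x\in I_c$ and no $c_i$ equals 1, then $f(x_c)\le f(x/2)$. The other cells have total volume at most $d/B$. So the average number of iterations in step 2 is at most

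$$
\sum_cf(x_c)|I_c|\le\int f(x/2)\,dx+d\le2^d+d.
$$

One more evaluation gives $f(x_c)$. Finally, $d+1\le2^d$ and $\lceil\log_2(J+1)\rceil\le\log_2\log_2B+2$. ∎

**Remark 1:** [Unbounded densities.] On $(0,\infty)^d$, use the intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, and allow infinite arguments in $F$. Unbounded search (Bentley and Yao, 1976) finds $k$ in $O(\log(2+|k|))$ comparisons. Step 2 takes at most $2^d$ iterations on the average. Every monotone density on the orthant is therefore generated exactly, with

$$
E(N)=O\big(2^d\max_iE\log(2+|\log X_i|)\big).
$$

**Theorem 2:** *If $f$ is constant on the cells of a known partition, then $\frac12d(d+1)\lceil\log_2q\rceil$ evaluations of $F$ suffice for exact generation.*

*Proof:* Write $I_{c_k}=[y_k,y_k+\ell_k)$. For $0\le z\le1$,

$$
F(y_1+z\ell_1,\dots,y_{i-1}+z\ell_{i-1},y,1,\dots,1)
$$

is a polynomial in $z$ of degree at most $i-1$. The coefficient of $z^{i-1}$ is $F_i(y)$, and interpolation recovers it from $i$ evaluations. Run step 1 in this way and return a uniform point of the cell. ∎

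Histograms on a known grid thus cannot give an exponential lower bound. We will use densities of degree one in each coordinate on each cell.

## 3. Lower Bounds

### 3.1. One Peak

**Example 1:** Let $d=1$ and $q\ge2$, and let each interval be $q^3$ times as long as its predecessor. Spread mass $1/(q+q^2)$ uniformly on each interval, and the remaining mass uniformly on $I_a$, where $a$ is a uniform random index. This density is monotone and bounded by $q^{3q}$.

An evaluation outside $I_a$ reveals at most the side on which $I_a$ lies. Count the output as a last query and fix the generator's uniform variates. Fewer than $2^{n+1}$ values of $a$ then have a query in $I_a$ among the first $n+1$. An exact generator misses $I_a$ with probability at most $1/q$. Hence $P(N\le n)\le2^{n+1}/q$ and $E(N)\ge\log_2q-3$. Taking $q=\lfloor\log B/(3\log\log B)\rfloor$ and using Theorem 1, we find

$$
C(1,B)\sim\log_2\log B\qquad(B\to\infty).
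$$

In $d$ dimensions, a single heavy peak is located by $d$ searches in the marginals. We will instead use many light peaks, which together carry most of the mass, and hide their marginals in noise.

### 3.2. A Random Density

Choose an integer $r\ge2$, put $m=r^2$ and $q=3m$, and choose an integer $L$ with $1\le L\le m^d$. Let $s_k$ be the distribution function of the uniform law on $I_k$. For a cell $c$ and $\alpha\in\{1,2\}^d$, define

$$
\Phi_{c,\alpha}(x)=\prod_{i=1}^ds_{c_i}(x_i)^{\alpha_i},\qquad\Phi_c=\Phi_{c,(1,\dots,1)}.
$$

Each is the distribution function of a law on $I_c$, and their densities are linearly independent. Let $V$ be the span of these functions, with the inner product that makes them orthonormal. Norms multiply when functions of disjoint sets of coordinates are multiplied. Let $V_c$ be the span of the $2^d$ functions belonging to $c$. The component of an element of $V$ in $V_c$ determines its density on $I_c$.

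Put $\Omega=\{2m+1,\dots,3m\}^d$. For $a\in\Omega$ we define a *peak* $S_a\in V$ and a set $D(a)$ of cells, its *target*. There are three cases.

- **(a)** The intervals are equal, $S_a=\Phi_a$, and $D(a)=\{c:\max_i|c_i-a_i|\le1\}$.
- **(b)** Each interval is $M=10(2q)^d$ times as long as its predecessor. Peaks and targets are as in (a).
- **(c)** Each interval is $M=2$ times as long as its predecessor. The peak $S_a$ is the distribution function of the uniform law on $\bigcup_{c\le a}I_c$. The target is $D(a)=\{c\le a:|a-c|\le40d\}$, where $|a-c|=\sum_i(a_i-c_i)$.

In case (c),

$$
S_a=\sum_{c\le a}w_c\Phi_c,\qquad w_c=\prod_i\frac{2^{c_i-1}}{2^{a_i}-1}\le2^{-|a-c|},\qquad\sum_cw_c=1. \tag{3}
$$

Under these weights each $a_i-c_i$ has mean at most 1. By Markov's inequality, $D(a)$ has weight at least $39/40$.

Let $\xi$ be a standard Gaussian vector in $V$. Let $K=\lceil m^d/L\rceil$, and let $a^1,\dots,a^K$ be uniform on $\Omega$, independent of each other and of $\xi$. With $\psi(s)=(5s-s^2)/4$, put

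$$
G=\sum_c\prod_i\psi(s_{c_i})+\sigma\xi+\frac{7q^d}{K}\sum_{l=1}^KS_{a^l},\qquad\sigma=\frac{4^{-d}}{20\sqrt{6d\log q}}.
$$

Call the noise *small* if every coefficient of $\sigma\xi$ is at most $4^{-d}/20$ in absolute value.

**Lemma 1:** *The noise is small with probability at least $31/32$. When it is small, $F=G/G(1,\dots,1)$ is a distribution function whose density $f$ has the following properties.*

- (i) *In cases (a) and (b), the cells $a^1,\dots,a^K$ together have probability at least $3/4$. In case (c), their targets do.*
- (ii) *In cases (b) and (c), $f\in\mathcal M(d,M^{qd})$.*

*Proof:* A standard normal variable exceeds $z$ in absolute value with probability at most $e^{-z^2/2}$. So the noise fails to be small with probability at most $(2q)^dq^{-3d}<1/32$.

Assume it is small, and use the coordinates $z_i=s_{c_i}(x_i)$ on $I_c$. The first two terms of $G$ have density $(b+\nu)/|I_c|$, where

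$$
b(z)=\prod_i\Big(\frac54-\frac{z_i}2\Big),\qquad\nu(z)=\sigma\sum_\alpha\xi_{c,\alpha}\prod_i\alpha_iz_i^{\alpha_i-1}.
$$

Both $|\nu|$ and $|\partial_i\nu|$ are at most $(3/4)^d/20\le b/20$. This density is therefore positive and gives each cell a mass in $[0.95,1.05]$. The peaks carry at least $7/8.05$ of the total mass, and $(7/8.05)(39/40)>3/4$. This proves (i).

Since $\partial_ib\le-2b/5$, the function $b+\nu$ decreases in each coordinate inside a cell. In case (c), $(b+\nu)/|I_c|$ also decreases across each face, because

$$
\frac{19}{20}\cdot\frac34>\frac12\cdot\frac{21}{20}\cdot\frac54.
$$

The peaks have monotone densities in this case, so $f$ is monotone.

In case (b), the peaks have constant density on each cell. The density of $G$, multiplied by $|I_c|$, lies between $0.95(3/4)^d$ and $8q^d$. The ratio of these bounds is less than $M$, so $f$ again decreases across each face.

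In both cases $I_1$ is the shortest interval and $|I_1|\ge M^{-q}$. Thus

$$
f\le\frac{2(5/4)^d+7q^d}{7.95\,q^d\,|I_1|^d}\le M^{qd}.\qquad∎
$$

### 3.3. Reduction to a Search Problem

Put $h=7q^d/(K\sigma)$. Then

$$
h^2\le117600\,d\,144^dL^2\log q\le2^{25d}L^2\log q. \tag{4}
$$

A *search* is a deterministic, measurable, adaptive rule that makes $n$ queries about $\xi+hS_a$, where $a\in\Omega$ is unknown. A *point query* returns the value at a point of $\mathbb R^d$. A *cell query* at $c$ returns the entire component in $V_c$.

A cell query in $D(a)$ is a *hit*. Let $H_a$ be the event that a hit occurs, and let $P_a$ denote probability for fixed $a$. The *score* of the search is

$$
\Sigma=\sum_{a\in\Omega}P_a(H_a).
$$

**Lemma 2:** *Suppose that $n\ge3$ and that every search with $n$ queries has score at most $L/6$. In case (a), $C^\circ(d,\varepsilon)\ge(n-2)/8$ for $\varepsilon\le1/q$. In cases (b) and (c), $C^*(d,B)\ge(n-2)/8$ for $B\ge M^{qd}$.*

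*Proof:* Suppose a generator has smaller cost, and run it on the random density. Extend its rules arbitrarily to answers that do not come from a density of its class. Assign an output outside the cube to a nearest cell.

When the noise is small, Lemma 1 shows that the output lies in one of the $K$ targets with probability at least $1/2$. Also $P(N>n-2)\le1/8$. With probability at least $(31/32)(3/8)>1/3$, therefore, the generator stops after at most $n-2$ evaluations with an output in a target.

Fix $l$, and condition on the uniform variates and on all peaks except $a^l$. Then $G$ is a known function plus $\sigma(\xi+hS_{a^l})$. A search can simulate the first $n-2$ evaluations. It obtains $G(1,\dots,1)$ by one point query, and uses point queries for $F$ and cell queries for $f$. Its last query is the cell of the output, if there is one.

So the probability of stopping in time with an output in $D(a^l)$ is at most $m^{-d}L/6$. Since $K\le2m^d/L$, the sum over $l$ is at most $1/3$, a contradiction. ∎

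### 3.4. Masking a Cell

Let $Q$ be a set of queried points and $W$ a set of queried cells. Let $\Pi$ be the orthogonal projection onto the span of the spaces $V_c$, $c\in W$, and of the vectors representing evaluation at the points of $Q$. If $\Psi,\Psi'\in V$ give the same answers to all these queries, then

$$
\|\Pi\Psi\|=\|\Pi\Psi'\|\le\|\Psi'\|. \tag{5}
$$

The next lemma is the central step. Wherever the query points are placed, the mass of one cell can be imitated by thinly spread signed mass. No separation between the points is required.

**Lemma 3:** *Let $j\ge1$, and let $\mathcal T$ be a family of subsets of $\{1,\dots,d\}$ with $|T\setminus T'|\ge j$ for all distinct $T,T'\in\mathcal T$. Suppose that $|Q|<|\mathcal T|$, that $|W|<r^j$, and that all coordinates of the cell $c$ exceed $m$. Then some $\Psi\in V$ equals $\Phi_c$ on $Q$, has zero component in every cell of $W$, and satisfies*

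$$
\|\Psi\|\le2^dr^{-j/2}.
$$

*Proof:* Call an index *low* if it is at most $m$. Divide the low indices into $r$ blocks of size $r$. For each coordinate $i$, choose a block $A_i$ independently and uniformly.

Call a cell $w$ *covered* if it has at least $j$ low coordinates and each low coordinate $w_i$ belongs to $A_i$. A given cell is covered with probability at most $r^{-j}$. We can therefore fix the blocks so that no cell of $W$ is covered.

As functions of $x_i$, put

$$
v_i=s_{c_i},\qquad g_i=\frac1r\sum_{k\in A_i}s_k.
$$

Then $\|v_i\|=\|v_i^2\|=1$ and $\|g_i\|=r^{-1/2}$. Moreover $g_iv_i=v_i$, since $g_i=1$ wherever $v_i>0$.

Since $|Q|<|\mathcal T|$, there are coefficients $\beta_T$, not all zero, with

$$
\sum_{T\in\mathcal T}\beta_T\prod_{i\in T}v_i\prod_{i\notin T}g_i=0\quad\text{on }Q. \tag{6}
$$

Normalize them so that $\beta_{T^*}=1$ for some $T^*$ and $|\beta_T|\le1$ for all $T$. Multiply (6) by $\prod_{i\notin T^*}v_i$. The term of $T^*$ becomes $\Phi_c$. Every other term becomes $\beta_T\Gamma_T$, where

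$$
\Gamma_T=\prod_{i\in T^*\setminus T}g_i\prod_{i\in T\setminus T^*}v_i^2\prod_{i\notin T\triangle T^*}v_i.
$$

This function belongs to $V$ and has at least $j$ factors $g_i$. Its norm is thus at most $r^{-j/2}$, and it has components only in covered cells. Take $\Psi=-\sum_{T\ne T^*}\beta_T\Gamma_T$. ∎

We will apply the lemma to a subset of the coordinates, replacing $Q$ and $W$ by their projections. We then multiply by a function of the remaining coordinates. The product still has zero component in every cell of $W$. When the subset is empty, we have $Q=\emptyset$ and take $\Psi=0$.

### 3.5. Comparing Two Runs

Fix a search, and orthonormalize the vectors representing its queries in the order in which they arise. This gives vectors $u_k$ and observations $Y_k=\langle u_k,\xi+hS_a\rangle$. Allot $2^d$ indices to each query. At an unused index put $u_k=0$, and let $Y_k$ be an independent standard normal variable.

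The answers, and hence the later queries, are functions of the observations that do not depend on $a$. Given the past, the component of $\xi$ orthogonal to the earlier $u_k$ is standard Gaussian. So under $P_a$ the conditional law of $Y_k$ is normal with variance one and mean

$$
\mu_k=h\langle u_k,S_a\rangle.
$$

Any other means $\tilde\mu_k$, given as functions of the past, define another law $\tilde P_a$ for the observations and hence for the run.

**Lemma 4:** *Suppose that $\sum_k(\mu_k-\tilde\mu_k)^2\le\eta\le1$ on every run. The sum is over the queries preceding the first hit, or over all queries if there is no hit. Then*

$$
P_a(H_a)\le e\,\tilde P_a(H_a)+\exp(-1/(8\eta)).
$$

*Proof:* The means from the first hit onward do not affect the probability of a hit, so we may assume that they agree. With $\Delta_k=\mu_k-\tilde\mu_k$,

$$
\log\frac{dP_a}{d\tilde P_a}=Z+\frac12\sum_k\Delta_k^2,\qquad Z=\sum_k\Delta_k(Y_k-\mu_k).
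$$

By successive conditioning, $\exp(zZ-\frac12z^2\sum\Delta_k^2)$ has mean one under $P_a$ for every $z$. Markov's inequality with $z=1/(2\eta)$ gives $P_a(Z>1/2)\le\exp(-1/(8\eta))$. When $Z\le1/2$, the likelihood ratio is at most $e$. ∎

### 3.6. The Price of Each Bit

**Theorem 3:** *There is a universal $\kappa_0>0$ such that, for all $d\ge1$,*

$$
C^*(d,B)\ge\kappa_0\,2^dd^{-3/2}\log\log B\quad\text{if }\log\log B\ge1000d,
$$

$$
C^\circ(d,\varepsilon)\ge\kappa_0\,2^dd^{-3/2}\log(1/\varepsilon)\quad\text{if }\log(1/\varepsilon)\ge1000d.
$$

*Proof:* For the first bound use case (b) and $\Lambda=\log B$. For the second use case (a) and $\Lambda=1/\varepsilon$. Put

$$
L=\lfloor\Lambda^{1/13}\rfloor,\qquad r=L^6,\qquad t=\binom{d-1}{\lfloor(d-1)/2\rfloor},\qquad n=\Big\lfloor\frac{t\log_3L}{4d}\Big\rfloor.
$$

Then $L\ge2^{100d}$, $q=3L^{12}$ and $15\le n\le2^d\log L<r$. Also $q\le\Lambda$, and in case (b),

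$$
qd\log M\le3qd^2\log q\le L^{13}\le\log B.
$$

By Stirling's formula, $(n-2)/8$ is at least a universal constant times $2^dd^{-3/2}\log\Lambda$. In view of Lemma 2, it remains to bound the score. We show that a few hints about $a$ suffice to imitate the whole run.

*The hints.* Maintain a box of indices $R=\prod R_i$ containing $a$, starting from $\Omega$. A point query $x$ is *active in direction $i$* if $|R_i|>1$ and $x_i\in\bigcup_{k\in R_i}I_k$.

When a new query brings the number of active queries in direction $i$ to $t$, act as follows before it is answered. Let $k$ be the lower median of the indices of the intervals containing their $i$th coordinates. Record whether $a_i<k$, $a_i=k$ or $a_i>k$, and restrict $R_i$ accordingly.

At most $t/2$ queries remain active in that direction. Thus fewer than $t$ queries are active in each direction whenever an answer is given. Each hint in a direction needs at least $t/2$ new queries, so there are at most $2dn/t$ hints in all.

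*Cells of $R$ look alike.* Consider a query preceding the first hit, and let $Q,W,\Pi$ include this query. Then $a\notin W$. Let $a'$ be the lexicographically first cell of $R\setminus W$. Changing one coordinate at a time, we write

$$
\Phi_a-\Phi_{a'}=\sum_{i:\,a_i\ne a_i'}(s_{a_i}-s_{a_i'})(x_i)\,\Phi^{(i)}.
$$

Here $\Phi^{(i)}$ is the uniform distribution function of a cell in the other $d-1$ coordinates, all of whose indices exceed $m$.

The $i$th term vanishes at every point that is not active in direction $i$. Apply Lemma 3 to $\Phi^{(i)}$ and the active points, with $j=1$ and with $\mathcal T$ the family of subsets of size $\lfloor(d-1)/2\rfloor$. Replace $\Phi^{(i)}$ by the resulting function.

The new sum agrees with $\Phi_a-\Phi_{a'}$ on all of $Q$, and both have zero components in $W$. By (5),

$$
\|\Pi(\Phi_a-\Phi_{a'})\|\le d\sqrt2\,2^{d-1}r^{-1/2}\le d\,2^dr^{-1/2}.
$$

For the observations belonging to this query, choose $\tilde\mu_k=h\langle u_k,\Phi_{a'}\rangle$. Their nonzero vectors $u_k$ are orthonormal and lie in the range of $\Pi$. Summing over the queries, we see that Lemma 4 applies with $\eta=nh^2d^24^d/r$. By (4),

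$$
8\eta\le13\cdot2^{33d}(\log L)^2L^{-4}\le L^{-3}. \tag{7}
$$

*Counting the runs.* Before the first hit, the means $\tilde\mu_k$ depend on $a$ only through the hints. For a word $\lambda$ of length $\lfloor2dn/t\rfloor$ in the letters $<,=,>$, let $P^\lambda$ be the law obtained by using its letters as the successive hints. Use mean zero if $R\setminus W$ becomes empty. This law does not depend on $a$. The number of words is at most $3^{2dn/t}\le\sqrt L$.

Consider the event that the first hit on $D(a)$ is query $l$, and that the earlier hints, padded with the letter $=$, form $\lambda$. This event depends only on the observations of the first $l-1$ queries. On it, their densities under $\tilde P_a$ and $P^\lambda$ coincide. Summing over $l$ and $\lambda$ gives

$$
\tilde P_a(H_a)\le\sum_\lambda P^\lambda(H_a).
$$

A run hits at most $3^dn$ targets, so $\sum_aP^\lambda(H_a)\le3^dn$. Lemma 4 and (7) now yield

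$$
\Sigma\le e\,3^dn\sqrt L+L^{12d}\exp(-L^3)<L/6.\qquad∎
$$

### 3.7. Exponential Bounds and Fixed Accuracy

Theorem 3 needs a partition that grows with $d$. A family $\mathcal T$ of widely separated sets allows us to keep it fixed.

**Theorem 4:** *For each $\theta\in(1,2)$ there are integers $q$ and $d_0$ such that, for $d\ge d_0$,*

$$
C^*(d,2^{qd})\ge\theta^d,\qquad C^\circ(d,1/q)\ge\theta^d.
$$

*Proof:* Use case (c) for the first bound and case (a) for the second. Let $\mathsf H$ be the binary entropy function. Choose $\delta\in(0,1/4)$ with $2^{1-\delta-\mathsf H(2\delta)}>\theta$, and put

$$
r=\lceil2^{82/\delta}\rceil,\qquad j=\lceil\delta d\rceil,\qquad L=2^{13d}.
$$

Then $q=3r^2$ does not depend on $d$, and $L\le m^d$.

Among the subsets of size $\lfloor(d-j)/2\rfloor$ of a set of $d-j$ elements, select greedily a family $\mathcal T$ with $|T\setminus T'|\ge j$. Each selection excludes only sets at Hamming distance at most $2j-2\le2\delta d$, of which there are at most $2^{d\mathsf H(2\delta)}$. This is the Gilbert–Varshamov argument, and it gives

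$$
|\mathcal T|\ge\frac{2^{d-j-d\mathsf H(2\delta)}}{d+1}.
$$

Take $n=|\mathcal T|-1$. Then $n<2^d<r^j$, and $(n-2)/8\ge\theta^d$ for large $d$.

Let $Q,W,\Pi$ refer to the queries preceding the first hit. Suppose that $c\notin W$ has at most $j$ low coordinates. Apply Lemma 3 to $d-j$ of its other coordinates. By (5),

$$
\|\Pi\Phi_c\|\le2^dr^{-j/2}\le2^{-40d}. \tag{8}
$$

In case (a), this applies directly to $S_a=\Phi_a$.

In case (c), use (3). The cells of $W$ lie outside $D(a)$ and have total weight at most $n2^{-40d}$. Under the weights the coordinates are independent, and each is low with probability at most $2^{-m}$. So the cells with more than $j$ low coordinates have total weight at most $2^{d-mj}\le2^{-40d}$. Use $\|\Pi\Phi_c\|\le1$ for these two groups and (8) for all other cells.

In both cases we obtain

$$
\|\Pi S_a\|\le(n+2)2^{-40d}\le2^{-38d}.
$$

By (4), for large $d$ Lemma 4 applies with all $\tilde\mu_k=0$ and $\eta=2^{-25d}\log q$. The comparison law does not depend on $a$. A cell belongs to at most $\binom{41d}{d}\le(41e)^d\le2^{7d}$ targets. For large $d$, therefore,

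$$
\Sigma\le e\,n\,2^{7d}+m^d\exp\Big(-\frac{2^{25d}}{8\log q}\Big)\le e\,2^{8d}+1<L/6.
$$

Lemma 2 completes the proof. ∎

## 4. The Cost of Generation

**Theorem 5:** *For each $\theta\in(1,2)$ there are positive constants $A,\kappa,\varepsilon_0$ such that, for every $d\ge1$, (1) holds for all $B\ge A^d$ and (2) holds for all $0<\varepsilon\le\varepsilon_0$.*

*Proof:* Choose $\theta'\in(\theta,2)$, and take $q,d_0$ from Theorem 4 for $\theta'$. Choose $A\ge2^q$ with $\log\log A\ge1000d_0$, and let $B\ge A^d$.

If $\log\log B\ge1000d$, Theorem 3 applies. Otherwise $d>d_0$, and Theorem 4 gives

$$
C^*(d,B)\ge(\theta')^d\ge\frac{(\theta')^d}{1000d}\log\log B.
$$

Both $2^dd^{-3/2}$ and $(\theta')^d/d$ exceed a positive constant times $\theta^d$. This proves the lower bound in (1).

For (2), argue in the same way with $\varepsilon_0\le1/q$ and $\log(1/\varepsilon_0)\ge1000d_0$. The upper bounds are Theorem 1. ∎

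Some restriction on $B$ is necessary, since ordinary rejection costs $B$ evaluations. Without the condition $B\ge A^d$, we can still determine the order of the logarithm of the cost.

**Corollary:** *For all $d\ge1$ and $B\ge16$, up to universal constant factors,*

$$
\log(2+C(d,B))\asymp\min(d,\log B)+\log\log\log B.
$$

*Proof:* For the upper bound, use ordinary rejection if $\log B\le d$, and Theorem 1 otherwise.

Appending independent uniform coordinates shows that $C(d,B)$ is nondecreasing in $d$. Take $\theta=3/2$ in Theorem 5. If $B\ge A$, apply it in dimension $\min(d,\lfloor\log B/\log A\rfloor)$. This gives the lower bound up to an additive constant, which is absorbed because the left side is at least $\log2$. If $B<A$, the right side is bounded. ∎

**Remark 2:** [Derivatives of $F$.] Suppose that a generator may also request right-hand mixed derivatives $\partial_TF(x)$, where $T$ is a set of at most $k$ coordinates. Count such a request as $2^{|T|}$ point queries at $x$, one for each subset of $T$, in order of size. Each imposes one linear condition in (6), and by Leibniz's rule these conditions survive the multiplication that follows. The other steps are unchanged, except that Lemma 2 gives $(n-2)/2^{k+3}$. The lower bounds of Theorems 3–5 therefore hold after division by $2^k$.

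**Remark 3:** [Limits of the results.] The lower bounds concern the worst density of a class, accessed through evaluations only. They do not apply to a family whose formula can be exploited. The constants $A$ and $1/\varepsilon_0$ produced by the proof are very large, and we have not optimized them. We have not removed the factor $d^{3/2}$ between Theorems 1 and 3, nor found the exact exponential rate of $C(d,A^d)$ for a fixed $A$.
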